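# The Approximation Threshold of Sequence Submodularity and the Price of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In recommendation and related tasks, the value of a sequence of items can be modeled as a submodular function of the edges that it induces in a directed graph. On graphs of in-degree $d$, the best known approximation ratio is $\gamma/(2d+\gamma)$, where $\gamma$ measures closeness to submodularity. This ratio is the same whether or not the algorithm receives feedback on its choices. We ask whether the two problems are equally hard, and show that they are not. Without feedback, the approximation threshold is exactly $1-e^{-\gamma/d}$ for every $d\ge2$, and also for $d=1$ when $\gamma=1$. For $d\ge 2$, a greedy algorithm that grows the sequence at both ends comes arbitrarily close to this value, roughly doubling the previous guarantee. With feedback, no polynomial-time policy can beat $1-e^{-\gamma/(2d)}$. Both hardness results assume only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

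## 1 Introduction

Many learning systems must decide both what to show a user and in which order. Some commit to a list in advance, while others observe the user's reaction after each item. For *sets* of items with diminishing returns, this distinction does not affect approximability. The greedy algorithm obtains a $1-1/e$ fraction of the best set (Nemhauser et al., 1978), its adaptive version obtains the same fraction of the best policy (Golovin and Krause, 2011), and the constant is optimal (Feige, 1998).

In this paper, we ask whether the same is true for *sequences*. Take movie recommendation as an example. A sequel is worth more after the original, which we record as a directed edge between the two films. A list of $k$ films is then scored by a submodular function of the edges whose endpoints appear in the right order.

Tschiatschek et al. (2017) introduced this model and obtained the ratio $1-e^{-1/(2d)}$ on acyclic graphs of in-degree $d$. Mitrovic et al. (2018) treated general graphs, with a ratio approaching $(1-1/e)/(2d+1)$. Mitrovic et al. (2019) added feedback and weak submodularity, and gave the ratio $\gamma/(2d+\gamma)$. To our knowledge, this is also the best guarantee for general graphs without feedback.

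The last of these works shows, through the densest $k$-subgraph problem, that some dependence on the graph is unavoidable. That argument does not explain the factor 2 common to all three bounds. The factor arises because the algorithms buy one edge at a time, and an edge can cost two vertices. We show that it can be removed without feedback, and cannot be removed with feedback.

**Other Related Work.** Greedily selecting a small block with the best gain per element is an idea we take from adaptive seeding (Badanidiyuru et al., 2016). Mitrovic et al. (2018) run an appending algorithm and a prepending algorithm separately, whereas our analysis needs both moves in one run. A ratio of similar form, $1-e^{-1/(d+1)}$, is known for set functions of supermodular degree $d$ (Feldman and Izsak, 2014). That setting has no ordering constraints, and the supermodular degree is not bounded by the in-degree.

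Our first reduction starts from the PCP of Minzer and Zheng (2024). It adapts the constraint sampling of Trevisan (2001) and Lee and Manurangsi (2024), and the coverage construction of Feige (1998). For sets, Harshaw et al. (2019) prove an oracle lower bound of $1-e^{-\gamma}$ under a less restrictive notion of weak submodularity. Our second reduction is in the spirit of the treasure-hunting instances of Golovin and Krause (2011), but ours satisfy diminishing returns.

Qian et al. (2021) state a degree-independent ratio of $1-e^{-1/2}$ for acyclic graphs. We do not use it as a baseline. Since every graph has an acyclic orientation, it would give a constant approximation for densest $k$-subgraph. For $d\ge3$ it also conflicts with our Theorem 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Our Contributions.** Section 2 defines the two problems, and Section 3 presents the following results.

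- We give Two-Ended Greedy, which achieves $1-e^{-\gamma/d}-\varepsilon$ without feedback on arbitrary directed graphs (Theorem 1). This also improves the bound for acyclic graphs.
- We prove that this ratio is optimal for each fixed $d$ and $\gamma$ (Theorem 2).
- We prove that, with feedback, beating $1-e^{-\gamma/(2d)}$ is hard (Theorem 3).

## 2 Sequence Submodularity With and Without Feedback

We use the model of Mitrovic et al. (2019). Let $G=(V,E)$ be a directed graph with $n$ vertices. A sequence $\sigma$ of distinct vertices induces the edges
$$E(\sigma)=\{(\sigma_i,\sigma_j)\in E : i\le j\}.$$
Throughout, $d$ is an upper bound on the in-degree. Our algorithms do not need self-loops to be counted in $d$, and our hard instances obey the bound even when they are counted.

A random **realization** $\phi$ gives each vertex a state, and these states may be correlated. The state of an edge is a function of the states of its endpoints, which yields a realization $\phi^E$ of the edges. The value of $\sigma$ is $h(E(\sigma),\phi^E)\ge0$. A **partial realization** $\psi$ records the states of a set $\mathrm{dom}(\psi)$ of edges, and
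$$\Delta(A\mid\psi)=\mathbb E\big[h(\mathrm{dom}(\psi)\cup A,\phi^E)-h(\mathrm{dom}(\psi),\phi^E)\mid\psi\big].$$

**Definition 1.** The function $h$ is **adaptive monotone** if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is **weakly adaptive set submodular** with parameter $\gamma\in(0,1]$ if, whenever $\psi'$ extends $\psi$,
$$\Delta(A\mid\psi')\le\frac1\gamma\sum_{e\in A}\Delta(e\mid\psi)\qquad\text{for all }A\subseteq E.$$

We always assume both properties. Given a budget $k\le n$, there are two natural problems.

**With feedback**, a policy appends up to $k$ vertices and sees the state of each one after selecting it. Its expected value is compared with that of the best policy.

**Without feedback**, an algorithm outputs one sequence of at most $k$ vertices. Its expected value is compared with that of the best such sequence $\sigma^*$. We write
$$g(F)=\mathbb E[h(F,\phi^E)],\qquad f(\sigma)=g(E(\sigma)),\qquad g(A\mid F)=g(A\cup F)-g(F),$$
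and assume that $g$ can be evaluated. Averaging Definition 1 shows that $g$ is monotone and that
$$g(e\mid F')\le\frac1\gamma\, g(e\mid F)\qquad\text{for all }F\subseteq F'\subseteq E\text{ and }e\in E.\tag{1}$$
Conversely, by telescoping, every non-negative monotone $g$ satisfying (1) is an instance of Definition 1 with a single state. The case $\gamma=1$ is ordinary sequence submodularity.

## 3 Two-Ended Greedy and Theoretical Results

Two examples motivate the algorithm. If one film has $t-1$ sequels, then $t$ vertices buy $t-1$ edges, so selecting blocks can bring the cost of an edge close to one vertex. If several films lead to one finale, then selecting the finale early forfeits their edges, unless we may still add films at the front. Algorithm 1 uses both observations. The symbol $\oplus$ denotes concatenation.

> **Algorithm 1: Two-Ended Greedy**
>
> **Input:** graph $G$, function $f$, budget $k$, and an even block size $t$ with $2\le t\le k$.
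>
> 1. Set $\sigma\leftarrow()$.
> 2. While $|\sigma|\le k-t$:
>    - For every sequence $\beta$ of between $1$ and $t$ vertices outside $\sigma$, form the candidates $\beta\oplus\sigma$ and $\sigma\oplus\beta$.
>    - Replace $\sigma$ by the candidate $\sigma'$ that maximizes $\dfrac{f(\sigma')-f(\sigma)}{|\sigma'|-|\sigma|}$.
> 3. Return $\sigma$.

**Theorem 1.** *For $d\ge2$, Algorithm 1 uses $O(kn^t)$ evaluations of $f$ and returns a sequence with*
$$f(\sigma)\ge\left[1-\exp\left(-\frac\gamma d\cdot\frac{1-t/k}{1+3/t}\right)\right]f(\sigma^*).$$

Taking $t\ge4/\varepsilon$, and using exhaustive search when $k\le t^2$, gives a deterministic polynomial-time $(1-e^{-\gamma/d}-\varepsilon)$-approximation for every fixed $\varepsilon>0$. The algorithm need not know $d$ or $\gamma$. It is symmetric under reversing the edges and the sequence, so $d$ may instead bound the out-degree.

The main difficulty is that a greedy step can place vertices of $\sigma^*$ in the wrong order and lose their edges permanently. The proof uses the two ends in two ways. First, everything lost by inserting a block at one end could have been gained by a candidate at the other end, so the greedy rule bounds the loss. Second, edges between selected and unselected vertices can be collected at no extra cost. A potential function then shows that each vertex of $\sigma^*$ we select compensates for the edges it loses.

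The case $d=1$ needs a different algorithm, which we give for submodular functions. Appendix B proves both results.

**Proposition 1.** *For $d=1$, $\gamma=1$ and every fixed $\varepsilon>0$, there is a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation without feedback.*

**Tightness of Theoretical Results.** These ratios cannot be improved. The proof is in Appendix C.

**Theorem 2.** *Fix $d\ge1$, a rational $\gamma\in(0,1]$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the ratio $1-e^{-\gamma/d}+\varepsilon$ without feedback. This holds for acyclic bipartite graphs and explicitly given functions, which for $\gamma=1$ are weighted coverage functions.*

**The Price of Feedback.** Algorithm 1 relies on knowing whether the edges of a block duplicate one another. With correlated states, the best policy may learn this from observations elsewhere in the graph, and finding those observations can be intractable. An efficient policy then pays two vertices for each useful edge. Appendix D makes this precise.

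**Theorem 3.** *Fix $d\ge1$, a rational $\gamma\in(0,1]$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy achieves the ratio $1-e^{-\gamma/(2d)}+\varepsilon$ with feedback. This holds even if the policy is given a full description of $h$ and of the distribution of states.*

Since $1-e^{-\gamma/(2d)}\le\gamma/(2d+\gamma/2)$, there is almost no room above the adaptive guarantee of Mitrovic et al. (2019). We quote that guarantee only for comparison, and none of our proofs uses it. For $\gamma=1$, the values are as follows.

| $d$ | Previous guarantee, both problems | Exact threshold without feedback | Upper bound with feedback |
|---|---|---|---|
| 1 | 0.333 | 0.632 | 0.393 |
| 2 | 0.200 | 0.393 | 0.221 |
| 3 | 0.143 | 0.283 | 0.154 |
| 10 | 0.048 | 0.095 | 0.049 |

## 4 Conclusion

We determined the approximation threshold of sequence submodular maximization as a function of the in-degree, and extended it to weakly submodular functions for $d\ge2$. We also showed that competing with the best policy is strictly harder than competing with the best sequence, unlike the situation for sets. The exact threshold with feedback remains open, as does the case $d=1$, $\gamma<1$ without feedback. Our results are theoretical, and it would be useful to reach the threshold without enumerating all blocks.

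## A Table of Notations

The following symbols are used in Appendix B. Appendices C and D introduce their own.

| Symbol | Meaning |
|---|---|
| $S^*$ | The vertex set of $\sigma^*$ |
| $[B]$ | A set $B\subseteq S^*$, ordered as in $\sigma^*$ |
| $\ell$ | The number of iterations of Algorithm 1 |
| $\sigma_j$, $S_j$ | The sequence after $j$ iterations, and its vertex set |
| $T_j$ | The block $S_j\setminus S_{j-1}$ |
| $n_j$, $m_j$ | The sizes of $T_j$ and $T_j\cap S^*$ |
| $\rho_j$ | The gain per vertex, $(f(\sigma_j)-f(\sigma_{j-1}))/n_j\ge 0$ |
| $D$ | The quantity $(1+3/t)\,d$ |

## B Proofs of the Approximation Guarantees

### B.1 Preliminary Lemmas

**Lemma 1.** *If $F_1,\dots,F_r\subseteq F$, then $g(A_1\cup\dots\cup A_r\mid F)\le\frac1\gamma\sum_i g(A_i\mid F_i)$ for all edge sets $A_1,\dots,A_r$.*

*Proof.* Adding the elements of $A$ one at a time and applying (1) gives $g(A\mid Y')\le\frac1\gamma g(A\mid Y)$ whenever $Y\subseteq Y'$. Apply this to each term of the telescoping sum $\sum_i g(A_i\mid F\cup A_1\cup\dots\cup A_{i-1})$. ∎

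The next lemma is a standard tree-splitting argument.

**Lemma 2.** *Consider a loop-free directed graph on a set $U$ with in-degree at most one. There is a family $\mathcal B$ of vertex sets, each of size at most $t$ and contained in one weakly connected component, such that*

- *every vertex lies in some member of $\mathcal B$;*
- *every edge has both endpoints in some member of $\mathcal B$;*
- *$\sum_{B\in\mathcal B}|B|\le(1+3/t)|U|$.*

*Proof.* Ignore directions and consider a component with $c$ vertices. If $c\le t$, take it as one set. Otherwise, since it has at most $c$ edges, it is a spanning tree plus at most one extra edge. Reattach one end of the extra edge to a fresh copy of that endpoint. This gives a tree with at most $c$ edges, which we root arbitrarily.

While the tree has at least $t/2$ edges, choose a deepest vertex $v$ with at least $t/2$ edges below it. Each branch at $v$, meaning an edge to a child together with everything below that child, has at most $t/2$ edges. Remove branches at $v$ until at least $t/2$ edges have been removed. Together with $v$, they form a subtree with at most $t-1$ edges. Any edges left at the end form one last subtree.

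There are at most $2c/t+1$ subtrees, and each has one more vertex than it has edges. Their vertex sets, with the copy identified with its original, have total size at most $c+2c/t+1\le(1+3/t)c$. ∎

### B.2 Proof of Theorem 1

We first bound the value lost in one iteration. Let $L_i$ consist of the edges of $E(\sigma^*)\setminus E(\sigma_i)$ that have both endpoints in $S_i$ and at least one endpoint in $T_i$.

**Lemma 3.** *For $1\le i\le\ell$, we have $g(L_i\mid E(\sigma_{i-1}))\le m_i\rho_i$.*

*Proof.* If $m_i=0$, then $L_i$ is empty. Otherwise, suppose that $T_i$ was appended. Every edge from $S_{i-1}$ to $T_i$ then belongs to $E(\sigma_i)$. Hence each edge of $L_i$ starts in $T_i\cap S^*$ and ends in $T_i\cap S^*$ or in $S_{i-1}$. Since $L_i\subseteq E(\sigma^*)$, it follows that
$$L_i\subseteq E\big([T_i\cap S^*]\oplus\sigma_{i-1}\big).$$
This sequence was a candidate in iteration $i$, so its gain is at most $m_i\rho_i$. If $T_i$ was prepended, use $\sigma_{i-1}\oplus[T_i\cap S^*]$ instead. ∎

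For $0\le j\le\ell$, define
$$u_j=k-\sum_{i\le j}m_i,\qquad R_j=f(\sigma^*)-f(\sigma_j)-\frac1\gamma\sum_{i\le j}m_i\rho_i.$$

**Lemma 4.** *For $1\le j\le\ell$, we have $R_{j-1}\le D\,u_{j-1}\,\rho_j/\gamma$.*

*Proof.* Let $U=S^*\setminus S_{j-1}$, so that $|U|\le u_{j-1}$. Split the non-loop edges of $E(\sigma^*)$ inside $U$ into $d$ possibly empty classes, each of in-degree at most one. Applying Lemma 2 to each class, on the whole vertex set $U$, gives families $\mathcal B_1,\dots,\mathcal B_d$. Consider the candidates
$$[B]\oplus\sigma_{j-1}\quad(B\in\mathcal B_1),\qquad\qquad\sigma_{j-1}\oplus[B]\quad(B\in\mathcal B_2,\dots,\mathcal B_d).$$
Each has gain at most $|B|\rho_j$, so their gains sum to at most $Du_{j-1}\rho_j$.

Every edge of $E(\sigma^*)$ inside $U$, including each self-loop, is induced by one of these candidates. So is every edge from $U$ to $S_{j-1}$, because $\mathcal B_1$ covers $U$. So is every edge from $S_{j-1}$ to $U$, because $\mathcal B_2$ covers $U$. This is where we need $d\ge2$.

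Every other edge of $E(\sigma^*)$ has both endpoints in $S_{j-1}$, so it lies in $E(\sigma_{j-1})$ or in some $L_i$ with $i<j$. Monotonicity and Lemmas 1 and 3 now give
$$f(\sigma^*)-f(\sigma_{j-1})\le\frac1\gamma\Big(\sum_{i<j}m_i\rho_i+Du_{j-1}\rho_j\Big).\qquad∎$$

*Proof of Theorem 1.* Let $\tau_j=|\sigma_\ell|-|\sigma_j|$, and note that $\tau_j\le u_j$. Define
$$x_j=\frac{\gamma\tau_j}{Du_j}\quad(j<\ell),\qquad x_\ell=0,\qquad c_j=1-e^{-x_j}.$$
For every $j$, we have $0\le Dx_j\le\gamma$ and $Du_jx_j=\gamma\tau_j$. Since $u_{j-1}=u_j+m_j$, $\tau_{j-1}=\tau_j+n_j$ and $m_j\le n_j$,
$$Du_{j-1}(x_{j-1}-x_j)=\gamma n_j-Dm_jx_j\ge0.\tag{2}$$
By concavity, $0\le c_{j-1}-c_j\le e^{-x_j}(x_{j-1}-x_j)$. Combining this with Lemma 4 and (2) yields
$$(c_{j-1}-c_j)R_{j-1}\le\rho_je^{-x_j}\Big(n_j-\frac{Dm_jx_j}\gamma\Big).$$
The definition of $R_j$ gives
$$c_j(R_{j-1}-R_j)=\rho_j(1-e^{-x_j})\Big(n_j+\frac{m_j}\gamma\Big).$$
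Adding the last two displays, we obtain
$$c_{j-1}R_{j-1}-c_jR_j\le\rho_jn_j+\frac{\rho_jm_j}\gamma\, e^{-x_j}\big(e^{x_j}-1-Dx_j\big)\le\rho_jn_j.$$
The final step uses $D\ge2$ and the inequality $e^x\le1+2x$ on $[0,1]$.

Summing over $j$ and using $c_\ell=0$ shows that
$$c_0\big(f(\sigma^*)-f(\sigma_0)\big)\le f(\sigma_\ell)-f(\sigma_0).$$
As $f(\sigma_0)\ge0$, we conclude that $f(\sigma_\ell)\ge c_0f(\sigma^*)$. Finally, $|\sigma_\ell|>k-t$, so $x_0\ge\gamma(1-t/k)/D$. ∎

### B.3 Proof of Proposition 1

We use two known facts about non-negative monotone submodular functions. First, they can be maximized under one matroid constraint and one knapsack constraint within $1-1/e-\varepsilon$ in randomized polynomial time (Chekuri et al., 2010). Second, if a random subset of $A$ contains each element with probability at least $p$, with arbitrary correlations, then its expected value is at least $p$ times the value of $A$. To see the latter, order $A$ and credit each retained element with its marginal gain over all its predecessors in $A$.

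Fix a large even $t$. We may assume $k>t^3$, since otherwise we can search exhaustively. Ignoring self-loops, each weakly connected component of $G$ has at most one directed cycle. Call this cycle *short* if it has at most $t$ edges.

For each sequence $\beta$ of at most $t^2$ vertices within one component, create two items of cost $|\beta|$. The *core* item has edge set $E(\beta)$. The *plain* item has the same edges except for those on short cycles. A family of items is feasible if it costs at most $k$ and has at most one core item per component. Its value is $g$ of the union of its edge sets. This is a monotone submodular objective under a partition matroid and a knapsack constraint, so the first fact applies.

The union of a feasible family contains no short cycle. Delete a uniformly random edge from each remaining cycle and sort the vertices topologically. By the second fact, the resulting sequence retains a $1-1/t$ fraction of the value in expectation.

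It remains to exhibit a good feasible family. Apply Lemma 2 to the non-loop edges of $E(\sigma^*)$ on $S^*$. For each short cycle, merge at most $t$ sets that cover its optimal edges into one core item. Make the other sets plain items, and order all items as in $\sigma^*$. These items cover $E(\sigma^*)$ and cost at most $(1+3/t)k$.

Lay them out as disjoint arcs, with lengths equal to their costs, on a circle of circumference $(1+3/t)k$. Keep those contained in a uniformly random arc of length $k$. The result is feasible, and each item survives with probability at least $(1-t^2/k)/(1+3/t)\ge1-4/t$. Thus some feasible family has value at least $(1-4/t)f(\sigma^*)$. Taking $t$ large completes the proof. ∎

## C Proof of Theorem 2

The reduction has two layers. The first makes it hard to obtain more than one useful edge per vertex, although $d$ per vertex may be available. The second turns this gap of $1/d$ into $1-e^{-\gamma/d}$.

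### C.1 Projection Games

A *projection game* has variable sets $X,Y$, alphabets $A,B$, and a distribution $\nu$ on constraints $(x,y,p)$ with $p:A\to B$. Labels $a$ for $x$ and $b$ for $y$ satisfy the constraint if $p(a)=b$. The *value* of the game is the largest probability, over all labelings, that a random constraint is satisfied.

**Theorem 4** (Minzer and Zheng, 2024, Theorem 1.3). *For all $\eta,\tau>0$, there are arbitrarily large constants $R$ for which it is NP-hard to distinguish projection games with $|A|+|B|=R$ and value at least $1-\tau$ from those with value at most $R^{-(1-\eta)}$.*

In this theorem, $\nu$ is uniform on a list of constraints. We may assume instead that the game is *balanced*, meaning that $|X|=|Y|$ and both marginals of $\nu$ are uniform. To achieve this, replace each variable by one copy per incident constraint. Then sample an original constraint together with independent uniform copies of its two variables. A labeling of the copies amounts to a randomized labeling of the original game, so the value is unchanged.

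We also use the Chernoff bound $\Pr[Z\ge\theta]\le(e\mu/\theta)^\theta$, for a sum $Z$ of independent indicators with mean at most $\mu$.

### C.2 One Useful Edge per Vertex

**Lemma 5.** *Fix $d\ge1$ and $\xi=1/K$ for an integer $K\ge2$. A randomized polynomial-time reduction maps a 3-SAT formula to an integer $N$, a set of $dN$ slots, and a bipartite graph $H$ in which each edge covers some slots. All edges go from one side (the tails) to the other (the heads), and the in-degree is at most $d$.*

*Let $z(W)$ be the fraction of slots covered by edges inside a vertex set $W$. With probability at least $0.9$:*

1. *if the formula is satisfiable, some $W$ of size $(1+\xi)N$ has $z(W)\ge1-\xi$;*
2. *otherwise, every $W$ has $z(W)\le\dfrac{(1+\xi)|W|+\xi N}{dN}$.*

*Proof.* Define $\eta$ by $(1-2\eta)(1+\xi)=1$. Choose $T$ large in terms of $d$ and $\xi$, and then $R$ large in terms of $d$, $\xi$ and $T$. Take a balanced game from Theorem 4 with $\tau=\xi/10$.

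Let $Q=X\times\{1,\dots,K\}$ and $N=|Q|$. The heads are $Q\times A$, the tails are $Y\times B$, and the slots are $Q\times\{1,\dots,d\}$. There are at most $NR$ vertices.

For each slot $(q,i)$, independently draw a constraint $(x,y,p)$ from $\nu$, conditioned on $x$ being the variable underlying $q$. For every $a\in A$, add the edge $(y,p(a))\to(q,a)$ and let it cover this slot. An edge created by several slots covers all of them. Each head receives at most $d$ edges.

*Satisfiable case.* A labeling of value at least $1-\xi/10$ selects one vertex for each element of $Q\cup Y$, for a total of $(1+\xi)N$. The expected fraction of uncovered slots is at most $\xi/10$. Markov's inequality gives the claim.

*Unsatisfiable case.* The claim is trivial if $|W|>dN$, so consider only sets with $|W|\le dN$. Call an element of $Q\cup Y$ *heavy* if $W$ contains more than $T$ of its labels, and *light* otherwise. At most $dN/T$ elements are heavy. We bound three kinds of covered slots.

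(i) At most $d^2N/T\le\xi N/3$ slots have a heavy $q$.

(ii) Fix $Y'\subseteq Y$ with $|Y'|\le dN/T$. The expected number of slots whose constraint has $y\in Y'$ is $dN|Y'|/|Y|\le d^2KN/T$. The probability that there are at least $\xi N/3$ such slots is at most
$$(3ed^2K^2/T)^{\xi N/3}\le40^{-N}.$$
There are at most $2^N$ choices of $Y'$. So, with probability at least $0.95$, every $W$ has at most $\xi N/3$ slots with a heavy $y$.

(iii) Fix $W$, and let $Z_W$ count the covered slots for which both $q$ and $y$ are light. This is a sum of independent indicators. Give each light element a uniformly random label among those it has in $W$, and label all remaining elements arbitrarily. Each slot counted by $Z_W$ then has its constraint satisfied with probability at least $T^{-2}$. Applying the soundness of the game to each of the $K$ copies of $X$ gives
$$\mathbb E[Z_W]\le\mu:=dNT^2R^{-(1-\eta)}.$$
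Let $\theta=(1+\xi)|W|+\xi N/3$. For large $R$,
$$e\mu/\theta\le3edKT^2R^{-(1-\eta)}\le R^{-(1-2\eta)},$$
and hence $\Pr[Z_W\ge\theta]\le R^{-|W|-\xi N/6}$. Summing over all $W$ bounds the failure probability by
$$(1+1/R)^{NR}R^{-\xi N/6}\le e^NR^{-\xi N/6}\le0.05.$$

Adding the bounds in (i), (ii) and (iii) proves the lemma. ∎

### C.3 The Hard Instance

Fix a large integer $M$. From the given formula, use Theorem 4 to construct a second balanced game, whose value is at least $1-M^{-6}$ if the formula is satisfiable and at most $M^{-6}$ otherwise. From now on, $X,Y,A,B,\nu$ refer to this game.

Apply Lemma 5 to the same formula with $\xi=1/(M(|A|+3))$, and assume that its conclusion holds. The graph $G$ consists of disjoint copies $H_{x,a}$ of $H$, one for each $(x,a)\in X\times A$. The budget is $k=(1+\xi)N|X|$.

To define the objective, draw a uniform $y\in Y$, and then $M$ independent constraints $(x_j,y,p_j)$ from $\nu$ conditioned on $y$. For an edge set $F$ and a label $b\in B$, let $v_{j,b}$ be the fraction of slots that $F$ covers in at least one copy $H_{x_j,a}$ with $p_j(a)=b$. Writing $r^+=\max\{r,0\}$, set
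$$s_b=\frac1M\sum_{j=1}^Mv_{j,b},\qquad\kappa(r)=\gamma\min\{r,1/M\}+(r-1/M)^+,$$
$$\Gamma(s)=1-\prod_{b\in B}\big(1-\kappa(s_b)\big),\qquad g(F)=\mathbb E[\Gamma(s)].$$
Since $M$ is constant, $g$ can be evaluated exactly in polynomial time. Each $s_b$ is a coverage function of $F$ with values in $[0,1]$. For $\gamma=1$ we have $\kappa(r)=r$, so $\Gamma(s)$ is a coverage function on a product universe, and $g$ is a weighted coverage function.

**Lemma 6.** *The function $g$ is non-negative and monotone, and satisfies (1).*

*Proof.* The first two properties are immediate. The right partial derivative of $\Gamma$ in coordinate $b$ is $\kappa'(s_b)\prod_{b'\ne b}(1-\kappa(s_{b'}))$. As $\kappa'\in\{\gamma,1\}$, this grows by a factor of at most $1/\gamma$ when $s$ increases. Integrating one coordinate at a time gives
$$\Gamma(s'+w)-\Gamma(s')\le\tfrac1\gamma\big(\Gamma(s+w)-\Gamma(s)\big)$$
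whenever $0\le s\le s'\le s'+w\le1$ coordinatewise.

For $F\subseteq F'$, take $s=s(F)$, $s'=s(F')$ and $w=s(F'\cup\{e\})-s(F')$. Each $s_b$ is submodular, so $s+w\le s(F\cup\{e\})$. Using the monotonicity of $\Gamma$ and taking expectations gives (1). ∎

**Lemma 7.** *If the formula is satisfiable, then $f(\sigma^*)\ge1-3/M$.*

*Proof.* Take a labeling $a(\cdot),b(\cdot)$ of value at least $1-M^{-6}$. In each copy $H_{x,a(x)}$, select the set $W$ from Lemma 5. Place all tails before all heads. This uses $k$ vertices, and $v_{j,b(y)}\ge1-\xi$ whenever the $j$-th constraint is satisfied. Since $\Gamma(s)\ge\kappa(s_{b(y)})\ge s_{b(y)}-1/M$, the value is at least $(1-M^{-6})(1-\xi)-1/M\ge1-3/M$. ∎

**Lemma 8.** *If the formula is unsatisfiable, then*
$$f(\sigma^*)\le1-\exp\Big(-\frac\gamma d\cdot\frac{M+1}{M-1}\Big)+\frac3M.$$

*Proof.* Let $z_{x,a}$ be the fraction of slots that $E(\sigma^*)$ covers in $H_{x,a}$, and let $Z_x=\sum_az_{x,a}$. For uniform $x$, Lemma 5 gives
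$$\mathbb E[Z_x]\le\frac{(1+\xi)^2+\xi|A|}d\le\frac{1+1/M}d.\tag{3}$$
By a union bound over the copies,
$$v_{j,b}\le\sum_{a:\,p_j(a)=b}z_{x_j,a}.\tag{4}$$
On the unit cube, the function $1-\prod_b(1-r_b)$ is at most one and is 1-Lipschitz in each coordinate. Hence $\Gamma(s)\le\Gamma_1+\Gamma_2$, where
$$\Gamma_1=1-\prod_b\big(1-\gamma\min\{s_b,1/M\}\big),\qquad\Gamma_2=\min\Big\{1,\sum_b(s_b-1/M)^+\Big\}.$$

*The first term.* We have $1-r\ge\exp(-rM/(M-1))$ for $0\le r\le1/M$. By (4), $\sum_bs_b\le\frac1M\sum_jZ_{x_j}$. Each $x_j$ is uniform, so Jensen's inequality and (3) give
$$\mathbb E[\Gamma_1]\le1-\exp\Big(-\frac\gamma d\cdot\frac{M+1}{M-1}\Big).$$

*The second term.* Call $x$ *light* if $Z_x\le M^2$. By (3) and Markov's inequality, all of $x_1,\dots,x_M$ are light except with probability at most $2/M$.

For numbers $v_j\in[0,1]$, Bonferroni's inequality gives $\sum_jv_j-\sum_{i<j}v_iv_j\le1$. Therefore
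$$\Gamma_2\le\frac1M\sum_{i<j}\sum_bv_{i,b}v_{j,b}.$$

Consider the following random labeling. Each light $x$ draws its label from a distribution that gives every $a$ probability at least $z_{x,a}/M^2$. Other variables in $X$ use arbitrary distributions. Each $y$ draws a constraint $(x',y,p')$ from $\nu$ conditioned on $y$, draws a fresh label $a'$ from the distribution of $x'$, and takes the label $p'(a')$. The expected value of this labeling is at most $M^{-6}$. By (4), for every $i\ne j$,
$$M^{-4}\,\mathbb E\Big[\mathbf 1[x_i,x_j\text{ are light}]\sum_bv_{i,b}v_{j,b}\Big]\le M^{-6}.$$
Thus $\mathbb E[\Gamma_2]\le\frac2M+\frac1M\binom M2M^{-2}\le\frac3M$. ∎

*Proof of Theorem 2.* As $M\to\infty$, the bounds in Lemmas 7 and 8 tend to $1$ and $1-e^{-\gamma/d}$. Suppose an algorithm has expected ratio $1-e^{-\gamma/d}+\varepsilon$, and fix $M$ large enough. In the satisfiable case, its expected value exceeds the bound of Lemma 8 by at least $\varepsilon/2$. All values lie in $[0,1]$, so $O(1/\varepsilon)$ independent runs find a sequence above that bound with probability at least $0.9$. In the unsatisfiable case, no such sequence exists. Including the failure probability of Lemma 5, this decides 3-SAT with error at most $0.2$. ∎

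## D Proof of Theorem 3

We reduce from the gap version of set cover.

**Theorem 5** (Bellare et al., 1993). *For every constant $C$, given a family of subsets of $\{1,\dots,m\}$ and an integer $q\ge1$, it is NP-hard to distinguish whether there is a cover with at most $q$ sets or no cover with at most $Cq$ sets.*

Fix a large integer $C\ge2(d+1)$, and put $k=Cq$, $b=k-q-d$ and $P=Ck$.

**The graph.** There are $P$ disjoint *gadgets*, indexed by $\mathbb Z_P$. Each has $d$ tails, $b$ heads, and all $db$ edges from its tails to its heads. There is also one *hint* vertex for each set in the family. Each hint carries a self-loop, which the objective ignores. The in-degree is at most $d$.

**The states.** Draw independent uniform *shares* $r_1,\dots,r_m\in\mathbb Z_P$, and let $c^*=\sum_ir_i$. The hint for a set $A$ has state $(r_i)_{i\in A}$. Each gadget draws an independent uniform bit, which is the state of all its tails. Its heads have the same state, except in gadget $c^*$, where they have the opposite state.

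The state of an edge is the pair of states of its endpoints. Call a gadget edge *live* if these states differ. The live edges are exactly those of gadget $c^*$.

**The objective.** Suppose $F$ contains $n_c$ edges of gadget $c$, of which $n_c'$ are live. Define
$$w_c=\gamma\cdot\mathbf 1[n_c\ge1]+(n'_c-1)^+,\qquad h(F,\phi^E)=1-\prod_{c\in\mathbb Z_P}\Big(1-\frac{w_c}{db}\Big).$$

The instance has a polynomial-size description and can be sampled efficiently. Given any observations, $c^*$ is either determined or uniform on the gadgets not yet ruled out. Thus all conditional marginal gains are also computable in polynomial time.

**Lemma 9.** *The function $h$ satisfies Definition 1 with parameter $\gamma$.*

*Proof.* Fix a realization. The gain from adding an edge $e\notin F$ of gadget $c$ is
$$\frac{\lambda}{db}\prod_{c'\ne c}\Big(1-\frac{w_{c'}}{db}\Big),\qquad\text{where }\lambda=\begin{cases}\gamma&\text{if }n_c=0,\\1&\text{if }n_c\ge1\text{ and }c=c^*,\\0&\text{if }n_c\ge1\text{ and }c\ne c^*.\end{cases}$$
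This gain is non-negative. It is determined by the states of the edges in $F$, so it equals $\Delta(e\mid\psi)$ when $\psi$ records those states.

As $F$ grows, the product cannot increase, and $\lambda$ grows by a factor of at most $1/\gamma$. Now let $\psi'$ extend $\psi$, and add the edges of a set $A$ to $\mathrm{dom}(\psi')$ one at a time. In every realization consistent with $\psi'$, the total gain is at most $\frac1\gamma\sum_{e\in A}\Delta(e\mid\psi)$. ∎

The proof also shows that conditioning on additional vertex states leaves each $\Delta(e\mid\psi)$ unchanged. The instance therefore satisfies Definition 1 even if one conditions on everything a policy has seen.

**Lemma 10.** *If there is a cover with at most $q$ sets, some policy has value at least $1-1/(db)$. If there is no cover with at most $k$ sets, every policy has expected value at most*
$$1-\Big(1-\frac\gamma{db}\Big)^{k/2}+\frac1C.$$

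*Proof.* In the first case, select the hints of a cover. They reveal every share, and hence $c^*$. Then select the tails and the heads of gadget $c^*$, in that order. This uses at most $q+d+b=k$ vertices and earns $(\gamma+db-1)/(db)$.

In the second case, it suffices to consider deterministic policies. Define a *null experiment* in which the shares and bits are drawn as before, but no gadget has its heads flipped.

Fix a gadget $c$ and a complete transcript of the policy that selects no vertex of $c$. The hints in this transcript miss at least one share. Conditioned on $c^*=c$, the shares they reveal are therefore still independent and uniform. The transcript thus has the same probability under this conditioning as in the null experiment. Summing over such transcripts and taking complements gives
$$\Pr[\text{the policy visits }c\mid c^*=c]=\Pr_{\text{null}}[\text{the policy visits }c].$$
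The right-hand sides sum to at most $k$ over all $c$. Hence the policy visits $c^*$ with probability at most $k/P=1/C$.

If it does not visit $c^*$, then every $w_c$ is $0$ or $\gamma$. A nonzero $w_c$ requires two selected vertices in gadget $c$, so at most $k/2$ gadgets contribute. The bound follows because $h\le1$. ∎

*Proof of Theorem 3.* We have $k\ge C$ and $1-(d+1)/C\le b/k\le1$. As $C\to\infty$, the two bounds in Lemma 10 therefore tend to $1$ and $1-e^{-\gamma/(2d)}$, uniformly in $q$.

Suppose a polynomial-time policy has ratio $1-e^{-\gamma/(2d)}+\varepsilon$. For large enough $C$, its expected value in the first case exceeds the bound for the second case by at least $\varepsilon/2$. Simulating it on $O(1/\varepsilon^2)$ independent realizations distinguishes the two cases with bounded error. By Theorem 5, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
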